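# How many labels make an uncertainty metric legitimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric for uncertainty scores is legitimate when it needs only labelled test data and its maximizers are exactly the scores that rank inputs like an uncertainty ground truth. Such a metric is known for the probability of misclassification. Aleatoric and epistemic uncertainty are still evaluated through proxy tasks or dense annotation. This paper determines how many labels per input legitimacy requires, with no assumption on the data distribution. With $K\ge3$ classes, a legitimate metric exists for the Bayes error if and only if there are at least $2K-1$ labels, and for the regret if and only if there are at least $2K-3$. If scores may be compared in pairs, the thresholds are exactly $K$ and $K-1$. Two labels suffice for the Brier loss and for every binary task. For $K\ge 3$, no finite number suffices for the entropy or the KL divergence. More generally, we characterize up to a constant factor the accuracy that $k$ labels allow for every continuous ground truth.

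## 1 INTRODUCTION

An uncertainty quantification (UQ) method attaches a score $s(x)$ to each input $x$. The score is useful only if it puts inputs in the right order, and the right order is never observed. Pignet et al. (2025) proposed to call a test metric legitimate when it is maximized precisely by the scores that rank inputs like a given ground truth. For binary tasks, they tied UQ-AUC to the probability of misclassification and UQ-C-index to a misalignment with the Bayes classifier.

Most UQ methods aim further, at separating aleatoric from epistemic uncertainty. Let $\Delta$ be the simplex over $K$ classes, let $\pi(x)\in\Delta$ be the true label distribution at $x$, and let $z(x)$ be the model's prediction. For a given loss, the *total* uncertainty is the expected loss of $z$ under $\pi$. Its minimum over all predictions is the *aleatoric* part $A(\pi)$, and the remainder is the *epistemic* part $E(\pi,z)$. The usual cases are:

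- **0-1 loss:** the Bayes error $A=1-\max_y\pi_y$ and the regret $E=\max_y\pi_y-\pi_{\hat y}$, where $z=\hat y$ is the predicted class.
- **Brier loss:** $A=1-\|\pi\|_2^2$ and $E=\|\pi-z\|_2^2$.
- **Log loss:** the entropy $A=H(\pi)$ and the divergence $E=\mathrm{KL}(\pi\|z)$.

Benchmarks approximate these quantities by collecting many labels per input, about fifty in CIFAR-10H, and treating their frequencies as exact (Paplhám et al., 2026). Some approximation seems unavoidable. The law of $k$ labels determines the average of a function of $\pi$ only if that function is a polynomial (Azrieli et al., 2025, Corollary 2), and the Bayes error is not one.

We show that rankings by Bayes error can nevertheless be validated exactly with finitely many labels, and we find how many. Our contributions are the following:

- We characterize, for every continuous ground truth, how accurately a correct score can be selected with $k$ labels per input.
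- We construct an explicit legitimate metric for the aleatoric and the epistemic uncertainty of every decision problem with finitely many actions.
- We prove that, for the 0-1 loss with $K\ge3$, no metric of any form is legitimate with fewer labels, whereas pairwise comparison needs only about half as many.
- We bound the accuracy attainable below these thresholds. For the 0-1 loss it is $k^{-3}$ up to logarithmic factors, whatever the number of classes.

### 1.1 Scope

**Repeated labels are independent.** The labels of an input $x$ are independent draws from $\pi(x)$. Nothing is assumed about how $\pi(x)$ varies with $x$.

**Legitimacy concerns good scores.** A legitimate procedure recognizes a correct or nearly correct score. It need not order two poor scores properly.

**Ground truths are continuous.** This covers all the examples above. It excludes the discontinuous ground truth of UQ-C-index.

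## 2 COUNTING THE LABELS NEEDED FOR UQ EVALUATION

Predictions lie in a compact metric space $\mathcal Z$. A *ground truth* is a continuous map $g:\Delta\times\mathcal Z\to[0,1]$, and the examples above are rescaled when needed. For the Brier and log losses, $\mathcal Z$ is any nonempty compact set of distributions with full support. The input space contains $[0,1]$. The law of $X$ and the measurable maps $\pi$ and $z$ are arbitrary. A test set consists of $n$ independent inputs with $k\ge1$ labels each.

Write $G=g(\pi(X),z(X))$ and $S=s(X)$, and let primes denote an independent copy. The ranking loss of $s$ is

$$L(s)=\mathbb E\big[(G-G')_+\,w(S,S')\big],\qquad w(a,b)=\mathbb 1_{a<b}+\tfrac12\mathbb 1_{a=b}.$$

When $G$ is the probability of misclassification, $L(s)$ is proportional to the gap between the UQ-AUC of $s$ and its maximum, with ties counted as one half (Clémençon et al., 2008). We call $s$ *correct* if $L(s)=0$. If $G$ has no atom, the correct scores form the equivalence class used by Pignet et al. (2025). Replacing $(g,s)$ by $(1-g,-s)$ leaves $L$ unchanged, and we use this symmetry freely.

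We consider two kinds of evaluation.

- A **metric** $M(s)$ is any real function of the joint law of $(S,z(X),Y_1,\dots,Y_k)$. It is *legitimate* if, for every data distribution and model, its maximizers over all scores are exactly the correct scores.
- A **selection rule** receives a test set, the model and scores $s_1,\dots,s_J$, and returns one of them, $\hat s$. It is *legitimate* if, for every $J$, $\mathbb E L(\hat s)\to0$ as $n\to\infty$, uniformly over all instances in which some $s_j$ is correct.

Let $k_{\rm met}(g)$ and $k_{\rm sel}(g)$ be the least $k$ for which a legitimate metric, respectively a legitimate selection rule, exists.

**Theorem 2.1 (Label counts).** *These numbers are as follows.*

| Ground truth | $K=2$, both | $K\ge3$, $k_{\rm sel}$ | $K\ge3$, $k_{\rm met}$ |
|---|---|---|---|
| Total uncertainty | 1 | 1 | 1 |
| Brier loss, $A$ or $E$ | 2 | 2 | 2 |
| Bayes error | 2 | $K$ | $2K-1$ |
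| Regret | 1 | $K-1$ | $2K-3$ |
| Entropy or KL divergence | 2 | $\infty$ | $\infty$ |

*For $K=2$, two labels suffice for every ground truth that is convex or concave in $\pi$, hence for $A$ and $E$ under every loss.*

Appendix G deduces this theorem from the results of the next four subsections.

### 2.1 What $k$ labels can resolve

For finite measures on $\Delta$, write $\mu\equiv_k\nu$ if every polynomial of degree at most $k$ has the same integral under both. For a probability measure $\mu$, let $m(\mu)$ be the law of $k$ labels drawn from a common $\pi\sim\mu$. Since $\sum_y\pi_y=1$, we have $m(\mu)=m(\nu)$ if and only if $\mu\equiv_k\nu$.

Call $\{\pi:g(\pi,z)=t\}$ the *level* $t$ at $z$. The **resolution** of $g$ is

$$\rho_k(g)=\max\big\{|t-t'|:\ \text{at some } z,\ \text{levels } t \text{ and } t' \text{ carry probability measures }\mu\equiv_k\nu\big\}.$$

The maximum is attained by compactness. By Carathéodory's theorem, the measures can be taken finitely supported.

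**Theorem 2.2 (Resolution).** *For every ground truth $g$ and every $k$:*

*(a) For every $n$ and every selection rule, the supremum of $\mathbb EL(\hat s)$ over instances with two scores, one of them correct, is at least $\rho_k(g)/8$.*

*(b) Some selection rule satisfies $\mathbb EL(\hat s)\le2\rho_k(g)+o(1)$ uniformly over instances with $\min_jL(s_j)\le\eta$, as $\eta\to0$, $n\to\infty$ and $(\log J)/n\to0$.*

*(c) If a legitimate metric with $k$ labels exists, then $\rho_k(g)=0$.*

*In particular, $k_{\rm sel}(g)=\inf\{k:\rho_k(g)=0\}\le k_{\rm met}(g)$.*

The proof, with a finite-sample bound, is in Appendix B. The idea behind (b) is that a correct score sorts inputs into groups on which $G$ is nearly constant. One never has to average $G$ over a mixed group. It is enough to identify the level of a homogeneous one.

With one label, $\rho_1(g)=0$ holds exactly when all levels are convex. So ordinary test sets cannot validate a ranking by any ground truth with a non-convex level.

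### 2.2 Checking scores in pairs

Suppose that $g(\cdot,z)$ is the maximum of finitely many distinct affine functions $\ell_a$, each of which is maximal on a region $R_a\subseteq\Delta$ with nonempty interior. This covers $1-A$ and $E$ in every decision problem with finitely many actions. Put

$$N(z)=\max_t\ \#\big\{a:\ \min_{R_a}\ell_a<t<\max_{R_a}\ell_a\big\},$$

the largest number of flat pieces in a level.

**Theorem 2.3 (Counting facets).** *For such a ground truth, $\rho_k(g)=0$ if and only if $k\ge N(z)$ for all $z$.*

The proof is in Appendix C. The count is $K$ for the Bayes error and $K-1$ for the regret. It is $\binom Kj$ for the top-$j$ Bayes error with $j<K$, and $2^K-2$ for the total variation distance to a prediction with full support.

### 2.3 Checking one score at a time

A metric must judge a score without seeing its competitors. Let

$$g=\max\{0,\ell_1,\dots,\ell_N\},\qquad \ell_a(\pi,z)=\sum_y\pi_y\,\ell_a(y,z),\qquad \ell_a(y,z)\in[-1,1].$$

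With $N$ actions and a loss in $[0,1]$, the function $1-A$ has this form. So does $E$, with $N-1$ terms.

For each $a$, let $b_{a,1},\dots,b_{a,2N-1}$ list the index $a$ once and every other index twice. Using $2N-1$ labels, define

$$\xi(u)=2u\sum_{a=1}^N\ \prod_{i=1}^{2N-1}\big(u-\ell_{b_{a,i}}(Y_i,z(X))\big),\tag{1}$$

$$M(s)=-\inf_{\psi}\ \mathbb E\int_0^{\psi(S)}\xi(u)\,du,\tag{2}$$

where $\psi$ ranges over nondecreasing maps $\mathbb R\to[0,1]$. Like UQ-AUC, $M$ depends only on the ranking induced by $s$.

**Theorem 2.4 (A legitimate metric).** *For every data distribution, model and score,*

$$16^{-N}L(s)^{2N+1}\ \le\ M(G)-M(s)\ \le\ 2N4^N\sqrt{L(s)}.$$

*Hence $M$ is legitimate. Its empirical version has expected absolute error at most $N4^{N+1}/\sqrt n$.*

The proof is in Appendix D. For the 0-1 loss, the doubling of the number of labels cannot be avoided.

**Theorem 2.5 (No metric needs fewer).** *Let $K\ge3$. Take the Bayes error with $k\le2K-2$, or the regret with $k\le2K-4$. Then there are a data distribution, a constant model and an incorrect score $s$ such that $(S,Y_1,\dots,Y_k)$ and $(G,Y_1,\dots,Y_k)$ have the same law.*

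The proof is in Appendix E. Every metric, however irregular, gives this score the same value as the ground truth. With $k_{\rm sel}$ labels, a comparison that looks at both scores together can still tell them apart.

### 2.4 Accuracy below the thresholds

**Theorem 2.6 (Rates).** *Let $k\ge2$. Below, $C$ is an absolute constant.*

*(a) For the Bayes error with $k<K$, and for the regret with $k<K-1$,*

$$\frac2{(k+1)^3}\le\rho_k\le\frac{C\log^5k}{k^3}.$$

*(b) Let $K\ge3$ and $g=\mathrm{KL}(\cdot\|q)$, measured in nats, where $q$ has full support. Uniform $q$ gives the entropy, up to reflection. Then $\rho_k\ge\exp(-C_qk^3\log k)$ for some constant $C_q$. For every integer $r\ge1$ with $Kr^2<k$, we also have $\rho_k\le2(K+r+1)2^{-r}$.*

*(c) For every loss with values in $[0,1]$, both $A$ and $E$ satisfy $\rho_k\le C(K\log k)^2/k^2$. For $K\ge3$ and every $k$, some such loss has $\rho_k(A)\ge1/(2(k+1)^2)$.*

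The proof is in Appendix F. Thus, up to logarithms, $\min(K,\varepsilon^{-1/3})$ labels per input are necessary and sufficient for accuracy $\varepsilon$ under the 0-1 loss. Under the log loss with fixed $K\ge3$, the required number lies between two powers of $\log(1/\varepsilon)$.

## 3 RELATED WORK

Single labels are known to limit what can be learnt about $\pi(x)$ without assumptions (Barber, 2020) and what losses can reward in second-order predictions (Bengs et al., 2023). Repeated labels are the usual remedy. Johnson et al. (2024) use pairs of labels, Ahdritz et al. (2025) develop calibration with $k$ labels, and Ciosek et al. (2026) obtain estimation rates for $k=2$. These works concern the calibration of uncertainty values, and they already show that two labels suffice for the Brier decomposition. Paplhám et al. (2026) argue for evaluating epistemic scores by how they rank the regret. Kohli (2026) studies annotation budgets empirically.

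The closest mathematical work is on property elicitation. Convex levels are necessary for eliciting a property from one observation (Lambert et al., 2008; Steinwart et al., 2014), and Bayes risks typically fail this test (Frongillo and Kash, 2021). Casalaina-Martin et al. (2017) introduce losses with several observations. They show that two levels with matching mixtures obstruct elicitation, and that levels of identifiable properties are algebraic.

The resolution $\rho_k$ quantifies their obstruction, and Theorem 2.2 shows that it is the only obstruction to selection. Theorem 2.5 shows that metrics face a further one. In the language of elicitation, Appendices D and E prove that, for $K\ge3$, a bounded loss can elicit the Bayes error from $2K-1$ observations and no fewer. To our knowledge, no finite bound was known.

Vandermeulen and Scott (2019) identify mixtures of $r$ components from $2r-1$ observations. Our thresholds count classes, and the number of components is unrestricted.

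### 3.1 Origin of the tools

The selection rule follows the tournament idea of density estimation (Devroye and Lugosi, 2001). Scoring a forecast after monotone recalibration, as in (2), is standard (Dimitriadis et al., 2021). Theorem 2.6 draws on techniques for polynomial threshold functions: restriction to a curve (Minsky and Papert, 1969), Chebyshev amplification (Klivans and Servedio, 2004; Barvinok, 2014), and clearing denominators in rational approximations (Newman, 1964; Beigel et al., 1995).

## 4 A WORKED EXAMPLE

Take $K=3$ and two groups of inputs. In the first, $\pi$ is a uniformly random permutation of $(\frac12,\frac12,0)$. In the second, it is a uniformly random permutation of $(\frac23,\frac16,\frac16)$. The Bayes errors are $\frac12$ and $\frac13$. In both groups two labels agree with probability $\frac12$. By symmetry, pairs of labels have the same law, so they cannot reveal which group is harder.

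With three labels, one can estimate the coefficients of

$$\mathbb E\prod_y(u-\pi_y)=u^3-u^2+\tfrac12P(Y_1\ne Y_2)\,u-\tfrac16P(Y_1,Y_2,Y_3\text{ all differ}).$$

This polynomial is $u(u-\frac12)^2$ in the first group and $(u-\frac23)(u-\frac16)^2$ in the second. In each case its largest root is $\max_y\pi_y$. The same holds in any group where $\max_y\pi_y$ has a constant value $t$, because every product vanishes at $t$ and is positive beyond it.

## 5 CONCLUSION

Rankings by aleatoric and epistemic uncertainty can be validated without ground truth, and the number of labels required is set by the geometry of the levels. Flat pieces cost one label each when scores are compared in pairs. For the 0-1 loss, the corners between them nearly double the cost of a metric. The levels of the entropy are not algebraic, and they allow only approximate validation.

Our thresholds count labels per input and say little about the best number of inputs. The constants in Theorem 2.4 grow exponentially with $N$, and we do not know the optimal trade-off between the two budgets. The gaps in Theorem 2.6 also remain open.

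## References

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. *ICLR*.

Azrieli, Y., Chambers, C., Healy, P. J., Lambert, N. S. (2025). Elicitability. arXiv:2510.00879.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *IMRN*.

Beigel, R., Reingold, N., Spielman, D. (1995). PP is closed under intersection. *JCSS*.

Bengs, V., Hüllermeier, E., Waegeman, W. (2023). On second-order scoring rules for epistemic uncertainty quantification. *ICML*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Ciosek, K., Rafiee, B., Ghiassian, S., Felicioni, N. (2026). The minimax rate of perturbed second-order calibration. arXiv:2605.07808.

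Clémençon, S., Lugosi, G., Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*.

Devroye, L., Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dimitriadis, T., Gneiting, T., Jordan, A. I. (2021). Stable reliability diagrams for probabilistic classifiers. *PNAS*.

Frongillo, R., Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*.

Johnson, D. D., Tarlow, D., Duvenaud, D., Maddison, C. J. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.

Klivans, A., Servedio, R. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*.

Kohli, G. (2026). Metric-dependent annotation saturation for learning from label distributions. arXiv:2605.29797.

Lambert, N. S., Pennock, D. M., Shoham, Y. (2008). Eliciting properties of probability distributions. *EC*.

Minsky, M., Papert, S. (1969). *Perceptrons*. MIT Press.

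Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*.

Paplhám, J., Waegeman, W., Hüllermeier, E., Franc, V. (2026). Evaluating epistemic uncertainty: beyond OOD detection and active learning. arXiv:2607.14817.

Pignet, A., Regniez, C., Klein, J. (2025). Legitimate ground-truth-free metrics for deep uncertainty classification scoring. *AISTATS*. arXiv:2410.23046.

Steinwart, I., Pasin, C., Williamson, R., Zhang, S. (2014). Elicitation and identification of properties. *COLT*.

Vandermeulen, R. A., Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*.

---

# Supplementary Materials

Polynomials and interiors are taken on the affine hull of $\Delta$.

## A INTERMEDIATE RESULT

Write $L_H$ for the ranking loss with $G$ replaced by another function $H$ of the input. Since $w(a,b)+w(b,a)=1$,

$$|L_G(s)-L_H(s)|\le\mathbb E\big[(|G-H|+|G'-H'|)\,w(S,S')\big]=\mathbb E|G-H|.\tag{3}$$

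**Lemma A.1.** *Every nondecreasing $\psi:\mathbb R\to[0,1]$ satisfies $\mathbb E|\psi(S)-G|\ge L(s)$. Some such $\psi$ satisfies $\mathbb E|\psi(S)-G|\le2\sqrt{L(s)}$.*

*Proof.* The first claim follows from (3), because $L_{\psi(S)}(s)=0$.

For the second, let $V$ be uniform on $[0,1]$ and independent of $X$. Put $U=P(S'<S\mid S)+V\,P(S'=S\mid S)$. Then $U$ is uniform, and $P(U<U'\mid X,X')=w(S,S')$ almost surely. Let $Q$ be the quantile function of $G$, with $Q(0)=0$.

Since $Q(U)$ has the law of $G$, the events $\{G>\tau\ge Q(U)\}$ and $\{Q(U)>\tau\ge G\}$ have a common probability $p(\tau)$. If the first holds for one copy and the second for the other, then $G>\tau\ge G'$ and $U<U'$. Integrating over $\tau$ gives $\int_0^1p^2\le L(s)$. Hence

$$\mathbb E|G-Q(U)|=2\int_0^1p\le2\sqrt{L(s)}.$$

Averaging $Q(U)$ over $V$ gives a nondecreasing function of $S$, and Jensen's inequality finishes the proof. ∎

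## B PROOF OF THEOREM 2.2

### B.1 Parts (a) and (c)

Assume $\rho_k>0$. Take $z$ and $\mu\equiv_k\nu$ on levels $t$ and $t+\rho_k$. Let the model be constant at $z$, let $X$ be uniform on $[0,1]$, and put $s_1=\mathbb 1_{x>1/2}$ and $s_2=1-s_1$.

Cut each half of $[0,1]$ into $T$ equal intervals and draw the value of $\pi$ independently on each. In scenario 1, use $\mu$ on the left and $\nu$ on the right. In scenario 2, exchange them. In scenario $j$, the score $s_j$ is correct and the other has loss $\rho_k/4$.

Two test inputs share an interval with probability at most $n^2/T$. Outside this event, and after averaging over $\pi$, the test set has the same law in both scenarios. So any rule has average loss at least $(1-n^2/T)\rho_k/8$. Letting $T\to\infty$ proves (a).

For (c), choose $\pi(\cdot)$ so that $\pi(X)$ has law $\mu$ on the left half and $\nu$ on the right half. Then $s_1$ and $s_2$ have the same joint law with the labels, but only $s_1$ is correct.

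### B.2 Part (b)

For $t\in[0,1]$ and a law $m$ of $k$ labels, define

$$d_z(t,m)=\inf_\lambda\Big\{\int|g(\pi,z)-t|\,d\lambda(\pi)+\|m(\lambda)-m\|_1\Big\},$$

where $\lambda$ ranges over probability measures on $\Delta$. Let $\omega(\delta)$ be the supremum of $|t-t'|$ over all $t,t',z,m$ with $d_z(t,m)+d_z(t',m)\le\delta$.

We have $\limsup_{\delta\to0}\omega(\delta)\le\rho_k$. Indeed, along any sequence $\delta\to0$, a subsequence of nearly optimal $(t,t',z,\lambda,\lambda')$ converges, weakly for the measures. The limit measures lie on the limit levels and give the same label law.

**The rule.** Discard a vanishing fraction of the inputs so that $n=B^4$ for an integer $B$. Partition $\mathcal Z$ into $W$ pieces, each with a representative, such that moving $z$ to its representative changes $g$ by at most $\gamma$. For each score, sort the test inputs, breaking ties by index, and cut them into $B$ equal blocks.

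For each pair $(j,j')$, form *cells* by intersecting a block of $s_j$, a block of $s_{j'}$ and a piece of $\mathcal Z$. A nonempty cell $C$ has a representative $z_C$ and an empirical label law $\hat m_C$. Let $\hat t_C$ minimize the continuous function $d_{z_C}(\cdot,\hat m_C)$. Assigning $\hat t_C$ to the inputs of $C$ defines a proxy ground truth $H^{jj'}=H^{j'j}$. Return the score $s_j$ that minimizes

$$\max_{j'}\hat L_{H^{jj'}}(s_j),$$

where $\hat L$ is the ranking loss under the empirical law of the inputs.

**Analysis.** Let $L(s_*)\le\eta$. Write $\|\cdot\|_n$ for the mean absolute value over the test inputs, and put $\tau=\max_j\|H^{*j}-G\|_n$. Two applications of (3), together with the definition of the rule, give

$$\hat L_G(\hat s)\le\hat L_G(s_*)+2\tau.\tag{4}$$

Apply Lemma A.1 to $s_*$ under the empirical law, obtaining $\psi$. On each block of $s_*$, replace $\psi(s_*)$ by its minimum over the block. The resulting function $t$ satisfies

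$$\|G-t\|_n\le e_0:=2\hat L_G(s_*)^{1/2}+1/B,$$

because the oscillations of $\psi(s_*)$ over the blocks sum to at most 1.

On a cell $C$ of the pair $(*,j)$, the function $t$ has a constant value $t_C$. Let $\lambda_C$ be the empirical law of $\pi(X_i)$ on $C$. Then

$$d_{z_C}(\hat t_C,\hat m_C)\le d_{z_C}(t_C,\hat m_C)\le e_C:=\frac1{|C|}\sum_{i\in C}|G_i-t_C|+\gamma+\|m(\lambda_C)-\hat m_C\|_1.$$

Fix $\delta\in(0,1]$. Distinguishing the cases $2e_C\le\delta$ and $2e_C>\delta$ gives $|\hat t_C-t_C|\le\omega(\delta)+2e_C/\delta$. Therefore

$$\tau\le e_0+\omega(\delta)+\frac2\delta\big(e_0+\gamma+\max_j\zeta_j\big),\qquad \zeta_j=\sum_C\frac{|C|}n\|m(\lambda_C)-\hat m_C\|_1.$$

Condition on the inputs. The label vectors are independent and there are at most $B^2W$ cells, so Cauchy–Schwarz gives $\mathbb E\zeta_j\le\sqrt{K^kB^2W/n}$. Changing one label vector changes $\zeta_j$ by at most $2/n$. By the bounded differences inequality, taking the maximum over $j$ adds at most $\sqrt{2(\log J)/n}$ to this bound.

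The same inequality, with $\mathbb E\hat L_G=(1-1/n)L$, gives

$$\mathbb E\max_j\big(L(s_j)-\hat L_G(s_j)\big)\le1/n+\sqrt{(\log J)/(2n)}.$$

Combining these estimates with (4), we obtain for every $\delta\in(0,1]$

$$\mathbb EL(\hat s)\le2\omega(\delta)+\frac8\delta\left(2\sqrt\eta+\gamma+\frac{1+\sqrt{K^kW}}{n^{1/4}}+\sqrt{\frac{2\log J}n}\right).$$

Let $\gamma\to0$ slowly enough that $W=o(\sqrt n)$. The rule does not depend on $\delta$, so (b) follows. ∎

## C PROOF OF THEOREM 2.3

Fix $z$, write $N=N(z)$, and let $\ell_a(R_a)=[\alpha_a,\beta_a]$.

**Sufficiency.** Let $t<t'$ be values of $g$, and put $I=\{a:\alpha_a<t'\le\beta_a\}$. Considering a value slightly below $t'$ shows that $|I|\le N$. Define

$$P=\prod_{a\in I}(t'-\ell_a).$$

Every factor is positive on level $t$.

Now let $g(\pi)=t'$. By convexity, $g<t'$ on the open segment from $\pi$ to a minimizer of $g$. Some region $R_a$ contains points of this segment arbitrarily close to $\pi$, and hence contains $\pi$. Then $a\in I$ and $\ell_a(\pi)=t'$. So $P$ vanishes on level $t'$, and the two levels carry no matching probability measures when $k\ge N$.

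**Necessity.** Let $k<N$, and choose $t$ in $N$ of the intervals $(\alpha_a,\beta_a)$. Let $\Sigma$ be the part of level $t$ that lies in the interiors of these regions. It contains open pieces of $N$ hyperplanes. These hyperplanes are distinct, because $\ell_a$ is the only maximal function in the interior of $R_a$. Hence no nonzero polynomial of degree at most $k$ vanishes on $\Sigma$.

We can therefore choose $\pi^1,\dots,\pi^d\in\Sigma$ whose evaluations form a basis of the linear functionals on these polynomials. Move each point slightly within its region, to a common level $t'>t$. Let $\nu$ be uniform on the moved points. Then $\nu\equiv_k\sum_iw_i\delta_{\pi^i}$, where each $w_i$ is close to $1/d$ and thus positive. Testing on constants gives $\sum_i w_i=1$. So $\rho_k\ge t'-t>0$. ∎

## D PROOF OF THEOREM 2.4

### D.1 Intermediate result

**Lemma D.1.** *Let $\xi(u;Y_1,\dots,Y_k,z)$ be bounded and measurable, and put $\Lambda(r)=\int_0^r\mathbb E_\pi\xi(u)\,du$. Suppose that, for every $(\pi,z)$, the unique minimizer of $\Lambda$ on $[0,1]$ is $g(\pi,z)$. Then (2) is legitimate and*

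$$M(G)-M(s)=\inf_\psi\mathbb E\big[\Lambda(\psi(S))-\Lambda(G)\big]\le2\|\xi\|_\infty\sqrt{L(s)}.\tag{5}$$

*Its empirical version has expected absolute error at most $4\|\xi\|_\infty/\sqrt n$.*

*Proof.* Conditioning on $X$ gives the identity, whose integrand is nonnegative. Since $\Lambda$ is $\|\xi\|_\infty$-Lipschitz, Lemma A.1 gives the inequality. So correct scores are maximizers.

Conversely, suppose that the infimum is zero. Then the integrand tends to zero almost surely along some sequence $\psi_i$. As $\Lambda$ is continuous with a unique minimizer, $\psi_i(S)\to G$ almost surely. Lemma A.1 gives $L(s)=0$.

Finally, $\int_0^{\psi(S)}\xi(u)\,du=\int_0^1\xi(u)\mathbb 1_{\psi(S)>u}\,du$, and $\{\psi>u\}$ is an upper half-line. For fixed $u$, symmetrization and Doob's inequality bound the expected sampling error, uniformly over half-lines, by $4\|\xi\|_\infty/\sqrt n$. Integrate over $u$. ∎

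### D.2 Main proof

Fix $(\pi,z)$ and put $F(u)=\prod_a(u-\ell_a(\pi,z))^2$. The labels are independent, so (1) gives $\mathbb E_\pi\xi(u)=uF'(u)$. Moreover, $\|\xi\|_\infty\le N4^N$.

If $r>g$, then $u-\ell_a\ge u-g\ge0$ on $[g,r]$. Hence $uF'(u)\ge2N(u-g)^{2N}$ there, and

$$\Lambda(r)-\Lambda(g)\ge\tfrac{2N}{2N+1}(r-g)^{2N+1}.$$

If $0\le r<g$, then $g$ equals some $\ell_a$, so $F(g)=0$. Integration by parts gives

$$\Lambda(r)-\Lambda(g)=rF(r)+\int_r^gF(u)\,du\ \ge\ \frac{(g-r)^{2N+1}}{(2N+1)\binom{2N}N^2}.$$

The inequality holds because $F$ is the square of a monic polynomial of degree $N$, and the rescaled Legendre polynomial has the least $L^2$ norm among these. The denominator is at most $16^N$.

In both cases, $\Lambda(r)-\Lambda(g)\ge16^{-N}|r-g|^{2N+1}$, so Lemma D.1 applies. Inserting this bound in (5), and using Jensen's inequality and Lemma A.1, gives the lower bound of the theorem. ∎

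## E PROOF OF THEOREM 2.5

For the Bayes error, use the symmetry $g\mapsto1-g$ and put $\ell_a=\pi_a$, so that $N=K$. For the regret, fix $\hat y$ and put $\ell_a=\pi_a-\pi_{\hat y}$ for $a\ne\hat y$, so that $N=K-1$. In both cases $N\ge2$, and $g=\max_a\ell_a$ on positive levels. It suffices to treat $k=2N-2$.

Fix $t_0\in(\frac1K,\frac1{K-1})$. A *corner* is an interior point of $\Delta$ where exactly two of the $\ell_a$ equal $t_0$ and the others are smaller.

### E.1 Intermediate results

**Lemma E.1.** *There are finitely many corners $p_1,\dots,p_I$ such that no nonzero polynomial of degree at most $N-2$ vanishes at all of them.*

*Proof.* Put $v_a=t_0-\ell_a$. For the regret, the $v_a$ are affine coordinates centered at an interior point of $\Delta$. For the Bayes error, they have a constant positive sum, and the simplex $\{v\ge0\}$ lies in the interior of $\Delta$. In that case, write polynomials as homogeneous forms of degree $N-2$ in $v$.

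In both cases, a polynomial that vanishes at every corner vanishes on each subspace $\{v_a=v_b=0\}$. Each of its monomials then omits at most one variable. This is impossible in degree at most $N-2$, so the polynomial is zero. Finitely many corners suffice because the space of polynomials has finite dimension. ∎

At a corner $p_i$, choose directions $e_i,e_i'$ such that the two maximal functions take the values $t_0+x$ and $t_0+x'$ at $p_i+xe_i+x'e_i'$. For small $x$ and $x'$, this point has level $t_0+\max(x,x')$. For $t$ near $t_0$, put

$$p_i(t)=p_i+(t-t_0)(e_i+e_i'),\qquad\sigma_t=\sum_i\delta_{p_i(t)}.$$

Fix a norm on polynomials of degree at most $k$. The next lemma says that a polynomial separating two close levels must turn positive again, on average, at corners further out.

**Lemma E.2.** *There are $c,C,h_*>0$ with the following property. Let $|t-t_0|\le h_*$ and $0<h\le w\le h_*$. If $P$ has degree at most $k$, with $P\ge0$ on level $t$ and $P\le0$ on level $t+h$, then*

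$$\int P\,d\sigma_{t+w}\ge\|P\|\,(cw^2-Chw).$$

*Proof.* Assume $\|P\|=1$. Put $f_i(x,x')=P(p_i(t)+xe_i+x'e_i')$ and $q_i=\partial_x\partial_{x'}f_i(0,0)$. For $x'$ in a fixed small interval $[-r,0]$,

$$f_i(0,x')\ge0\ge f_i(h,x').\tag{6}$$

So the polynomial $f_i(0,\cdot)$ is $O(h)$ on that interval, and all its coefficients are $O(h)$. The same holds for $f_i(\cdot,0)$. Since $f_i(0,0)\ge0$, we obtain

$$f_i(w,w)\ge q_iw^2-O(hw)-O(w^3).$$

It remains to show that $\sum_iq_i$ is bounded below by a positive constant when $h_*$ is small.

Suppose not. Then there is a sequence with $t\to t_0$ and $h\to0$ whose polynomials converge to some $P$ with $\|P\|=1$ and $\sum_iq_i\le0$. By the sign conditions, $P$ vanishes on an open piece of each hyperplane $\{\ell_a=t_0\}$. Thus

$$P=Q\prod_a(t_0-\ell_a),\qquad\deg Q\le N-2.$$

For this limit, $f_i=xx'\tilde f_i$, where $\tilde f_i(0,0)=q_i$ is a positive multiple of $Q(p_i)$. Taking difference quotients in (6) and passing to the limit gives $x'\tilde f_i(0,x')\le0$ for $x'\in[-r,0)$. So every $q_i\ge0$, and therefore every $q_i=0$. Lemma E.1 gives $Q=0$, a contradiction. ∎

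### E.2 Main proof

Let $T$ be a large integer. For $j\in\mathbb Z$, put

$$h_j=\theta\,2^{-|j|/T},\qquad t_{j+1}=t_j+h_j,\qquad\kappa_j=h_j^{N+1}\sigma_{t_j},\qquad V_j=\sum_{l=1}^T\kappa_{j+l},$$

where $\theta>0$ is so small that $\sum_jh_j\le h_*$.

**Step 1: representing $V_j$ on two adjacent levels.** For $0\le l\le T$, we have $h_{j+l}/h_j\in[\frac12,2]$ and $t_{j+l}-t_j\in[lh_j/2,2lh_j]$. Let $P$ have degree at most $k$, with $P\ge0$ on level $t_j$ and $P\le0$ on level $t_{j+1}$. Lemma E.2 gives

$$\int P\,dV_j\ge\|P\|\,h_j^{N+3}\sum_{l=1}^T\big(2^{-N-3}c\,l^2-2^{N+2}C\,l\big)\ge0,\tag{7}$$

provided that $T$ is large enough in terms of $c$, $C$ and $N$.

Consider the convex cone of functionals generated by the evaluations at level $t_j$ and the negatives of the evaluations at level $t_{j+1}$. The generators form a compact set. Each of them takes a value of at least $h_j^N/2$ on

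$$P_j=\prod_a(t_{j+1}-\ell_a)-h_j^N/2,$$

which has degree $N\le k$. So the cone is closed. By (7) and the bipolar theorem, it contains integration against $V_j$. In other words,

$$V_j\equiv_k\alpha_j-\beta_j\tag{8}$$

for finitely supported nonnegative measures $\alpha_j$ on level $t_j$ and $\beta_j$ on level $t_{j+1}$.

Testing (8) on $P_j$ bounds their total mass by $2h_j^{-N}\int P_j\,dV_j=O(h_j)$. Hence the masses of all the $\alpha_j$, $\beta_j$ and $\kappa_j$ have a finite sum.

**Step 2: the instance.** For each $j$, create three groups of inputs on which $\pi$ is distributed according to $\alpha_j$, $\beta_j$ and $\kappa_j$. Divide all masses by their sum. Define the score by the following table.

| Group | $G$ | $S$ |
|---|---|---|
| $\alpha_j$ | $t_j$ | $t_{j+1}$ |
| $\beta_j$ | $t_{j+1}$ | $t_j$ |
| $\kappa_j$ | $t_j$ | $t_{j-T}$ |

The event $\{G=t_j\}$ carries the measure $\alpha_j+\beta_{j-1}+\kappa_j$. The event $\{S=t_j\}$ carries $\alpha_{j-1}+\beta_j+\kappa_{j+T}$. By (8), their difference is

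$$(\alpha_j-\beta_j)-(\alpha_{j-1}-\beta_{j-1})+\kappa_j-\kappa_{j+T}\ \equiv_k\ V_j-V_{j-1}+\kappa_j-\kappa_{j+T}=0.$$

So $S$ and $G$ have the same joint law with the $k$ labels.

Finally, the group $\kappa_1$ has positive probability and satisfies $G>t_0\ge S$. Since $S$ and $G$ have the same law, the event $S>t_0\ge G$ also has positive probability. Pairs drawn from these two events are strictly misordered, so $L(s)>0$. ∎

## F PROOF OF THEOREM 2.6

We use two standard facts. First, the Chebyshev polynomial $T_D$ is bounded by 1 in absolute value on $[-1,1]$, increases on $[1,\infty)$, and satisfies

$$T_D(1+2x)\ge\tfrac12(1+\sqrt x)^{2D}\ge\tfrac12e^{D\sqrt x}\qquad(0\le x\le1).\tag{9}$$

Second, put $r=k+1$. A trigonometric polynomial of degree at most $k$ has the same average over the *even angles* $2\pi j/r$ and over the *odd angles* $(2j+1)\pi/r$, where $0\le j<r$.

### F.1 Part (a)

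For the Bayes error, work with $g=\max_y\pi_y$ and let $\mathcal Y'$ contain all classes. For the regret, let $\mathcal Y'$ contain all classes except $\hat y$.

**Lower bound.** On $r=k+1$ classes of $\mathcal Y'$, put $\pi_y(\theta)=(1+\cos(\theta-2\pi y/r))/r$, and put zero elsewhere. The even and the odd angles give measures that match up to degree $k$. Their levels differ by $(1-\cos(\pi/r))/r\ge2/r^3$.

**Upper bound.** We may assume that $k$ exceeds an absolute constant. Set

$$\varepsilon=\frac{128e^8\log^5k}{k^3},\qquad b_0=\frac{8\log k}k,\qquad b_1=e^8b_0,\qquad D=\Big\lfloor\frac k{\log k}\Big\rfloor.$$

Suppose that $\mu\equiv_k\nu$ lie on levels $t$ and $t'\ge t+\varepsilon$. Define the affine function $b=t'$ for the Bayes error and $b=t'+\pi_{\hat y}$ for the regret. Then $\max_{\mathcal Y'}\pi_y\le b-\varepsilon$ on the support of $\mu$, and $\max_{\mathcal Y'}\pi_y=b$ on the support of $\nu$. On both, $\varepsilon\le b\le2$ and $b/\varepsilon\le k^3$. We construct a polynomial that is positive on the first support and negative on the second.

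*Large $b$.* Let $F=\prod_{\mathcal Y'}(1-\pi_y/b)$, which vanishes under $\nu$. Under $\mu$, when $b\ge b_0$, concavity of $x\mapsto\log(1-x/b)$ gives

$$\log F\ge-\frac{\log(b/\varepsilon)}{b-\varepsilon}\ge-\frac{3k}4,$$

so that $F\ge3e^{-k}$. Let $e_j$ be the elementary symmetric polynomials of $(\pi_y)_{y\in\mathcal Y'}$, which satisfy $e_j\le1/j!$. Put

$$P_1=\sum_{j=0}^k(-1)^je_jb^{k-j}-2e^{-k}b^k.$$

On both supports, the Bonferroni inequalities give

$$\big|P_1-b^k(F-2e^{-k})\big|\le e_{k+1}/b\le k^3(e/k)^k\le\tfrac12e^{-k}b_0^k.$$

So for $b\ge b_0$, we have $P_1>0$ under $\mu$ and $P_1\le-e^{-k}b^k$ under $\nu$. For $b<b_0$, we have $|P_1|\le2b_0^k$.

*Small $b$.* Put

$$P_2=b^{2D}\Big(2-\sum_{y\in\mathcal Y'}\pi_y\,T_D\big(2(\pi_y+\varepsilon)/b-1\big)^2\Big).$$

This is a polynomial in $\pi$ of degree at most $2D+1\le k$. Under $\mu$, we have $P_2\ge b^{2D}$. Under $\nu$, we always have $P_2\le2b^{2D}$.

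Note that $\sqrt{\varepsilon/b_1}=4(\log^2k)/k$. So under $\nu$, when $b\le b_1$, inequality (9) shows that a class with $\pi_y=b$ contributes at least $\varepsilon k^4/4\ge3$ to the sum. In that case $P_2\le-b^{2D}$.

*Combination.* Let $P=P_1+3b_0^k\varepsilon^{-2D}P_2$.

- For $b<b_0$, the second term has the required sign and dominates.
- For $b_0\le b\le b_1$, both terms have the required sign.
- For $b>b_1$, both terms are positive under $\mu$. Under $\nu$, we have $P\le-e^{7k}b_0^k+6b_0^kk^{6D}\le(6e^{6k}-e^{7k})b_0^k<0$.

This contradicts $\mu\equiv_k\nu$, so $\rho_k<\varepsilon$.

### F.2 Part (b)

**Upper bound.** For $x\in[0,1]$, put $\theta_0=x/(1+x)$ and $\theta_i=2^{-i}/(x+2^{1-i})$. All of these lie in $[0,\frac12]$, and telescoping gives

$$\log(x+2^{-r})=-\log(1-\theta_0)+\sum_{i=1}^r\log(1-\theta_i).$$

Truncate each logarithmic series after $r$ terms. The result is a rational function $f$ with error at most $(r+1)2^{-r}$. Its denominator is $\prod_{i=1}^r(x+2^{1-i})^r$, and its numerator has degree at most $r^2$.

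Since $0\le x\log(x+2^{-r})-x\log x\le2^{-r}$, the function

$$\tilde g(\pi)=\sum_y\pi_y\big(f(\pi_y)-\log q_y\big)$$

is within $(K+r+1)2^{-r}$ of $g$. If $t'-t$ exceeds twice this error, then $\tilde g-(t+t')/2$ has opposite strict signs on the two levels. Clearing the positive denominators gives a separating polynomial of degree at most $Kr^2+1\le k$.

**Lower bound.** Constants here may depend on $q$. Restrict to the face

$$\pi=(a+u,\ 1-a-u-x,\ x,\ 0,\dots,0),$$

where $a\in(0,1)$ is chosen so that $\kappa=\log\frac{aq_2}{(1-a)q_1}>0$. Then $g=\Phi(x,u)+x\log x$, where $\Phi$ is smooth near the origin and $\partial_u\Phi(0,0)=\kappa$. Let $t=\Phi(0,0)$. For small $x>0$ and $\varepsilon\ge0$, the equation $g=t+\varepsilon$ has a unique small solution $u_\varepsilon(x)$. It is continuous in $x$ and satisfies

$$|u_\varepsilon(x)-u_0(x)|\le C\varepsilon,\qquad v(x):=u_0(x)/x=\kappa^{-1}\log(1/x)+O(1).$$

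If $\rho_k$ exceeds a small constant, there is nothing to prove. Otherwise, take any small $\varepsilon>\rho_k$. The label laws of the mixtures on levels $t$ and $t+\varepsilon$ form disjoint compact convex sets. So some polynomial $P$ of degree at most $k$ has opposite strict signs on these levels. Scale it so that its largest coefficient in $(x,u)$ has modulus 1. It vanishes between $u_0(x)$ and $u_\varepsilon(x)$, and hence

$$|P(x,u_0(x))|\le C\varepsilon.\tag{10}$$

Write $P(x,xv)=\sum_{j=0}^kx^jp_j(v)$, and let $\|p_j\|$ be the largest modulus of a coefficient of $p_j$. Let $\log(1/x)$ range over $[\Lambda,2\Lambda]$, where $\Lambda=C_1k^2\log k$ and $C_1$ is large.

As functions of $\log(1/x)$, the quantities $\log(\|p_j\|x^j)$ are affine with distinct integer slopes. One index $j$ is therefore maximal on a subinterval of length $\Lambda/(k+1)$. On the middle third of that subinterval,

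$$\|p_i\|x^i\le e^{-\Lambda/(3k+3)}\|p_j\|x^j\qquad(i\ne j).$$

On this middle third, $|v|\le C\Lambda$ and $v$ covers an interval of length 2. Lagrange interpolation at $k+1$ equally spaced points of the latter interval gives a point where $|p_j(v)|\ge(C\Lambda)^{-k}\|p_j\|$. At that point, $|p_i(v)|\le(C\Lambda)^k\|p_i\|$ for every $i$.

For $C_1$ large, we have $k(C\Lambda)^{2k}e^{-\Lambda/(3k+3)}\le\frac12$, so the term $j$ dominates. By maximality, $\|p_j\|x^j\ge x^k$. Thus

$$|P(x,u_0(x))|\ge\tfrac12(C\Lambda)^{-k}e^{-2k\Lambda}.$$

With (10), this gives $\varepsilon\ge\exp(-C_qk^3\log k)$. Let $\varepsilon$ decrease to $\rho_k$.

### F.3 Part (c)

Both $-A$ and $E(\cdot,z)$ are maxima of affine functions with values in $[-1,1]$. Let $\mu\equiv_k\nu$ lie on levels $t$ and $t+\varepsilon$ of such a function. By Carathéodory's theorem, we may assume that $\nu$ has at most $(k+1)^{K-1}$ atoms.

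Let $\ell$ attain the maximum at the heaviest atom, and put $D=\lfloor k/2\rfloor$. The polynomial $T_D(1+\ell-t)^2$ is at most 1 under $\mu$. Comparing its two integrals gives

$$T_D(1+\varepsilon)^2\le(k+1)^{K-1},$$

and (9) yields the upper bound.

For the lower bound, take $r=k+1$ actions. On the classes $y=1,2,3$, give action $j$ the loss $(1-\cos(2\pi j/r-2\pi y/3))/2$. Give it loss zero on the other classes. At $\pi_y(\theta)=(1+\cos(\theta-2\pi y/3))/3$ for $y\le3$, its expected loss is $\frac12-\frac14\cos(\theta-2\pi j/r)$. The even and the odd angles give matching measures on two levels of $A$ that differ by $(1-\cos(\pi/r))/4\ge1/(2r^2)$. ∎

## G PROOF OF THEOREM 2.1

**Total uncertainty and Brier loss.** These ground truths have bounded unbiased estimators $\hat g$ from one and from two labels respectively. Lemma D.1 applies with $\xi(u)=u-\hat g$.

**Binary tasks.** Encode the labels as 0 and 1, and let $p=P(Y=1\mid X)$. By symmetry, we may assume that $g$ is convex in $p$. Write

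$$\{p:g(p,z)<u\}=(a,b)\cap[0,1].$$

Here we take $a=-1$ if the set contains 0, $b=2$ if it contains 1, and $a=b=-1$ if it is empty. The endpoints are measurable in $(u,z)$.

The kernel $\xi(u)=(Y_1-a)(b-Y_2)$ has mean $(p-a)(b-p)$. This mean is positive for $u>g(p,z)$ and negative for $u<g(p,z)$. So Lemma D.1 applies with two labels. For the binary regret, Theorem 2.4 with $N=1$ uses one label.

**One label fails for the entries equal to 2.** For a fixed prediction, each of these ground truths has a unique extremum at an interior point of $\Delta$. That point lies between two points of a common, different level. Hence $\rho_1>0$, and Theorem 2.2 applies.

**0-1 loss with $K\ge3$.** Theorems 2.2 and 2.3 give $k_{\rm sel}$. Theorems 2.4 and 2.5 give $k_{\rm met}$.

**Log loss with $K\ge3$.** By Theorem 2.6(b), and because $\rho_k$ is nonincreasing in $k$, we have $\rho_k>0$ for every $k$. Theorem 2.2 gives $k_{\rm sel}=k_{\rm met}=\infty$. ∎
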